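# Robustness to passive line dynamics forces optimal pricing in 3-connected distribution networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the inverse problem of optimal flow control in inventory networks with finite line capacities. We consider smooth controllers, possibly dynamic and centralized, that measure only the inventory levels and locally exponentially stabilize a smooth family of equilibria, one for each strictly feasible constant supply. The lines are perturbed independently by passive dynamics, strictly passive on a spanning tree.

On a 3-connected network, such a controller tolerates all sufficiently slow perturbations of unit high-frequency gain if and only if its steady-state flows minimize one separable convex cost of Legendre type. A static controller that respects the capacities tolerates all the perturbations, slow or not, if and only if it is a pricing controller derived from a convex potential. Under derivative and nondegeneracy bounds, a nearly maximal stability margin implies nearly optimal routing locally. The first equivalence fails on every simple connected network that is neither a tree nor 3-connected.

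## I. Introduction

A pricing controller assigns a price to every inventory of a distribution network. Each line then carries the flow at which its marginal cost equals the price difference between its ends. Bürger, De Persis and Allgöwer [1] designed such a controller for time-varying supply and costs of Legendre type. Their key observation is that the optimal prices evolve according to a Dirichlet problem, whose line weights are the inverse curvatures of the costs. They asked for controllers that are distributed and do not measure the supply. Related designs appear in [2], [3], and the need for an internal model is studied in [4].

These works start from a cost. We ask the converse question, which Kalman [5] posed for linear regulators: which controllers are optimal for *some* cost? In particular, could a centralized controller route the flow in an essentially different way and still be as robust as pricing?

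Known inverse optimality results for networks [6], [7] assume that each line is driven by the difference between its two ends. The pricing structure is then present from the start. The nonlinear form of Kalman's theorem [8] prescribes a quadratic input cost. Converse passivity theorems [9] use perturbations that couple all channels. When the channels are perturbed independently, robust stability does not in general imply a diagonal scaling certificate beyond three channels [10].

We show that networks are more rigid. For smooth controllers that measure only the levels, and for the notion of robustness defined in Section II, the following holds on 3-connected networks.

- Robustness to slow passive line dynamics is equivalent to optimal steady-state routing. The cost is the same for all supplies and is essentially unique (Theorem 1).
- For static controllers within the capacities, robustness at all speeds determines the form of the entire feedback. It implies global stability and an optimality property under time-varying supply (Theorem 2).
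- Under derivative and nondegeneracy bounds, the first result has a local approximate version (Theorem 3).

No cost, price, storage function or locality is assumed, and the robustness hypothesis concerns linearizations only. Theorem 4 shows that the condition on the graph is exact.

The proof first finds Dirichlet weights at each operating point. This linear step is close to the work of Brändén and González D'León [11] on weighted basis polynomials without zeros in a half-plane. It uses their four-variable obstruction and the path argument for unique representability of binary matroids [12]. The second step shows that the weights at different operating points come from a single separable cost. Its closest relative is Zaslavsky's algebraic theorem that biased expansions of 3-connected graphs come from groups [13]. The symmetry argument in Theorem 2 is related to [14]. We prove all these steps directly.

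Section II introduces the model and a robustness test. Section III constructs the cost, and Section IV contains the main theorems. Section V gives the examples for all other networks.

**Preliminaries:** The graph is simple and connected, with $n$ nodes, $m$ lines and incidence matrix $B=[b_1,\dots,b_m]$. It is $j$-connected if $n>j$ and it stays connected after deleting fewer than $j$ nodes. In a 2-connected graph any two lines lie on a common cycle. A cycle has a sign vector $\gamma\in\{0,\pm1\}^m$ with $B\gamma=0$.

We write $\mathcal R(\cdot)$ for the range, $e_i$ for unit vectors and $\mathbf 1_T$ for indicator vectors. Let $\mathcal X=\mathcal R(B)=\mathbf 1^\perp$, with orthogonal projection $Q$. Determinants and inverses of maps $\mathcal X\to\mathcal X$ are taken on $\mathcal X$. Smooth means $C^\infty$, and $\mathbb C_+$ is the open right half-plane.

By Hurwitz's theorem, a locally uniform limit of zero-free holomorphic functions on a domain is zero-free or identically zero. It has the following consequence.

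**(H)** Let a polynomial be affine in each variable and have no zero in $\mathbb C_+^m$. Setting a variable to zero, or taking its coefficient, gives a polynomial that has the same property or is identically zero.

## II. Robust distribution problems

Consider the inventory system

$$\dot x=B\lambda+w, \tag{1}$$

where $w\in\mathcal X$ is the balanced supply and $x\in\mathcal X$ is the deviation of the levels from their constant average. The capacity of line $k$ is described by a bounded open interval $\Omega_k$. Let $\Omega=\prod_k\Omega_k$. The strictly feasible supplies form the open convex set $\mathcal W=-B\Omega$.

We will use that

$$\lambda\in\overline\Omega\ \text{ and }\ \lambda_k\in\Omega_k\text{ on a spanning tree}\quad\Longrightarrow\quad -B\lambda\in\mathcal W. \tag{2}$$

Indeed, one can move the other flows slightly inward and compensate on the tree.

The controller is any smooth finite-dimensional system

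$$\dot\eta=F(\eta,x),\qquad u=\Psi(\eta,x), \tag{3}$$

where $u$ is the commanded flow. Nominally $\lambda=u$.

**Assumption 1.** The nominal closed loop has equilibria $(x^w,\eta^w)$ that depend smoothly on the constant supply $w\in\mathcal W$. Each has a Hurwitz Jacobian, and $r(w):=\Psi(\eta^w,x^w)\in\Omega$.

We call such a controller a *regulator* and $r$ its *routing law*. Note that $Br(w)=-w$.

**Definition 1.** A *Legendre cost* is a function $\mathcal P(\lambda)=\sum_k\mathcal P_k(\lambda_k)$, where $\mathcal P_k$ is smooth on $\Omega_k$, $\mathcal P_k''>0$, and $\mathcal P_k'$ maps onto $\mathbb R$. A routing law is *optimal* if, for some Legendre cost,

$$r(w)=\arg\min\{\mathcal P(\lambda):B\lambda+w=0\}\quad\text{for all }w\in\mathcal W.$$

Equivalently, $\nabla\mathcal P(r(w))=B^T\zeta(w)$ for prices $\zeta(w)\in\mathcal X$. The map $w\mapsto\zeta(w)$ is then a diffeomorphism onto $\mathcal X$. Its inverse is $\zeta\mapsto-B\nabla\mathcal P^\star(B^T\zeta)$, where $\mathcal P^\star$ is the convex conjugate.

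A real line does not follow its command exactly. We model this by

$$\lambda_k-r_k(w)=G_k(s)\,\bigl(u_k-r_k(w)\bigr).$$

The matrix $G=\operatorname{diag}(G_k)$ is *admissible* if:

- each $G_k$ is real, rational, proper and stable;
- $\operatorname{Re}G_k(s)\ge0$ for $\operatorname{Re}s\ge0$;
- the lines for which this inequality is always strict contain a spanning tree.

This covers positive gains, first-order lags, and stuck lines that do not disconnect the network.

**Definition 2.** A regulator *tolerates* $G$ at $w$ if the perturbed linearization is exponentially stable. It is *robust* if it tolerates every admissible $G$ at every $w$. It is *weakly robust* if, for every $w$ and every admissible $G$ with $G(\infty)=I$, it tolerates $G(\tau s)$ for all sufficiently large $\tau$.

Robustness implies weak robustness. The latter can be tested on the routing law alone. At a given $w$, put

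$$S=-\mathrm Dr(w),\qquad p(g)=\det\bigl(B\operatorname{diag}(g)S\bigr).$$

Then $BS=I$ and $p(\mathbf 1)=1$. Let $\mathcal G$ be the set of $g\in\mathbb C^m$ with $\operatorname{Re}g_k\ge0$ for all $k$, strictly so on some spanning tree.

**Proposition 1 (Robustness test).** *If $p$ has no zero in $\mathcal G$, the regulator is weakly robust at $w$. Conversely, weak robustness at $w$ implies*

**(a)** *$p$ has no zero in $\mathbb C_+^m$, and $p(\mathbf 1_T)\neq0$ for every spanning tree $T$.*

*Proof.* Let $M(s)$ be the transfer matrix of the linearized nominal loop from $v=\lambda-u$ to $u$. It is stable and strictly proper. A constant $v$ acts like the supply $Bv$, so $M(0)=-SB$. The regulator tolerates $G(\tau s)$ exactly when

$$\Delta_\tau(s)=\det\bigl(I-M(s/\tau)(G(s)-I)\bigr)$$

has no zero with $\operatorname{Re}s\ge0$.

On that half-plane, $\|M(s/\tau)-M(0)\|\le C|s|/\tau$. If $G(\infty)=I$, then also $\|G(s)-I\|\le C/(1+|s|)$. Hence, uniformly as $\tau\to\infty$,

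$$\Delta_\tau(s)\to\det\bigl(I+SB(G(s)-I)\bigr)=p(G(s)). \tag{4}$$

The limit equals $1$ at infinity, and the first claim follows.

For the converse, take $G_k=1$ on $T$ and $G_k=s/(s+1)$ elsewhere. Then $\Delta_\tau(0)=p(\mathbf 1_T)$, which must be nonzero.

Next let $g\in\mathbb C_+^m$, and define

$$G_k=\frac{1+\Sigma_k}{1-\Sigma_k},\qquad \Sigma_k(s)=\rho_k\frac{2s}{(1+s)^2}\Bigl(\frac{a_k-s}{a_k+s}\Bigr)^3,\qquad \rho_k=\Bigl|\frac{g_k-1}{g_k+1}\Bigr|. \tag{5}$$

Since $|\Sigma_k|\le\rho_k<1$ for $\operatorname{Re}s\ge0$, this $G$ is admissible, and $G(\infty)=I$. At $s=\mathrm i$, the phase of the last factor ranges over $(-3\pi,0)$ as $a_k>0$ varies. We can therefore arrange $G_k(\mathrm i)=g_k$.

For small $\epsilon>0$, the shifted matrix $G(s-\epsilon)$ is still admissible and takes the value $g$ at $\epsilon+\mathrm i$. If $p(g)=0$, then (4) and Hurwitz's theorem give a zero of $\Delta_\tau$ in $\mathbb C_+$ for all large $\tau$. This contradicts weak robustness. □

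Say that $v\in\mathbb R^m$ *runs around* a cycle if the numbers $\gamma_kv_k$ are not all zero and no two have opposite signs.

**Proposition 2 (Dirichlet form).** *Let the graph be 2-connected and let $BS=I$. Condition (a) is equivalent to each of the following.*

**(b)** *No vector in $\mathcal R(S)$ runs around a cycle.*

**(c)** *$S=HB^T(BHB^T)^{-1}$ for a positive diagonal matrix $H=\operatorname{diag}(h_k)$.*

*The matrix $H$ is unique up to a scalar. Normalized by $h_1=1$, it depends smoothly on $S$.*

The proof is in the appendix. Under (c),

$$p(g)=\frac{\det L(g)}{\det L(\mathbf 1)},\qquad L(g)=B\operatorname{diag}(g)HB^T. \tag{6}$$

For $g\in\mathcal G$, the Hermitian part $L(\operatorname{Re}g)$ is positive definite on $\mathcal X$. Thus (6) has no zero in $\mathcal G$.

## III. Optimal routing

Condition (c) is the Dirichlet problem of [1], with one important difference. There, $h_k$ is a function of the flow on line $k$ alone. Here it may depend on the whole supply vector. We now show that this freedom is only apparent.

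**Lemma 1.** *Let the graph be 3-connected. Suppose $\theta_1,\dots,\theta_m\in\mathcal X$ satisfy*

$$\sum_k\gamma_k\,\theta_k\wedge b_k=0\quad\text{for every cycle }\gamma. \tag{7}$$

*Then there is $\theta\in\mathcal X$, linear in the $\theta_k$, with $\theta_k\wedge b_k=\theta\wedge b_k$ for all $k$.*

*Proof.* Let $k\ne l$ lie on a cycle. Since $B\gamma=0$, equation (7) gives

$$\sum_{j\ne l}\gamma_j(\theta_j-\theta_l)\wedge b_j=0.$$

The vectors $b_j$ of the cycle with $j\ne l$ are independent. Wedging with all of them except $b_k$ shows that $\theta_k-\theta_l$ lies in their span. Hence $\theta_k-\theta_l$ vanishes at every node outside the cycle.

Fix a node $i$. Deleting it leaves a 2-connected graph, so any two lines avoiding $i$ lie on a cycle avoiding $i$. Therefore $[\theta_k]_i$ is the same for all lines $k$ avoiding $i$. Call this value $[\theta]_i$, and put $\sigma=\mathbf 1^T\theta$.

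If $b_k=e_i-e_j$, then $\theta_k-\theta$ is supported on $\{i,j\}$ and has sum $-\sigma$. Consequently

$$\theta_k\wedge b_k=\theta\wedge b_k+\sigma\,e_i\wedge e_j.$$

Insert this in (7). The first terms cancel, and the bivectors $e_i\wedge e_j$ of distinct lines are independent. Thus $\sigma=0$. □

**Proposition 3 (Existence of a cost).** *Let the graph be 3-connected. Let $r:\mathcal W\to\Omega$ be smooth with $Br(w)=-w$, and suppose (c) holds at every $w$. Then $r$ is optimal. Its Legendre cost is unique up to replacing $\mathcal P(\lambda)$ by $c\,\mathcal P(\lambda)+\zeta_0^TB\lambda+c_0$ with $c>0$.*

*Proof. Step 1: prices.* Consider on $\mathcal W$ the one-forms $\omega_k=\mathrm dr_k/h_k$. By (c),

$$\omega=B^T\alpha,\qquad \alpha=-(BHB^T)^{-1}\mathrm dw.$$

At each point, $v\mapsto v^T\alpha$ identifies $\mathcal X$ with the cotangent space and sends $b_k$ to $\omega_k$.

We have $\mathrm d\omega_k=\theta_k\wedge\omega_k$ with $\theta_k=-\mathrm d\log h_k$. Differentiating $\sum_k\gamma_k\omega_k=0$ gives (7). Lemma 1 therefore provides a single smooth one-form $\theta$ with

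$$\mathrm d\omega_k=\theta\wedge\omega_k\quad\text{for all }k. \tag{8}$$

Differentiating again gives $\mathrm d\theta\wedge\omega_k=0$. The $\omega_k$ span a space of dimension $n-1\ge3$, so $\mathrm d\theta=0$.

As $\mathcal W$ is convex, $\theta=\mathrm d\chi$ for some function $\chi$. By (8), the form $e^{-\chi}\alpha=e^{-\chi}(BB^T)^{-1}B\omega$ is closed. It therefore equals $\mathrm d\zeta$ for some $\zeta:\mathcal W\to\mathcal X$. With $z=B^T\zeta$,

$$\mathrm dz_k=e^{-\chi}h_k^{-1}\,\mathrm dr_k. \tag{9}$$

*Step 2: tree coordinates.* We claim that, for each spanning tree $T$, the map $r_T:\mathcal W\to\prod_{k\in T}\Omega_k$ is a diffeomorphism. It is a local diffeomorphism, because a nonzero vector $HB^T\nu$ cannot vanish on $T$. Identify each $\Omega_k$, $k\in T$, with $\mathbb R$ by an increasing diffeomorphism, and pull back the coordinate vector fields.

Along the field belonging to $f\in T$ we have $\dot r=HB^T\nu$, where $\nu$ is constant on each component of $T-f$. The difference of these two constants has a fixed sign. Hence every $r_k$ is monotone along the field.

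At a finite escape time, $r$ would thus converge to a point of $\overline\Omega$ whose tree coordinates are interior. By (2), $w=-Br$ would converge inside $\mathcal W$, a contradiction.

The fields are therefore complete, and they commute. They define an action of $\mathbb R^{n-1}$ with open orbits, which is transitive since $\mathcal W$ is connected. The map $r_T$ turns this action into translation, so it is bijective.

*Step 3: costs.* Every line belongs to a spanning tree. Hence $r_k$ maps onto $\Omega_k$ and has connected level sets. By (9), $z_k=\mathcal P_k'(r_k)$ for a smooth function $\mathcal P_k$ with $\mathcal P_k''>0$. This is the optimality condition.

It remains to show that $\mathcal P_k'$ is onto. Take a cycle through $k$, and put $I_l=\gamma_l\mathcal P_l'(\Omega_l)$ for its lines. By Step 2, the flows on all but any one of these lines can be chosen freely. Thus

$$-\sum_{l\ne j}I_l\subseteq I_j\quad\text{for every line }j\text{ of the cycle}.$$

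If one interval is bounded on one side, all others are bounded on the opposite side. There are at least three intervals, so all are then bounded. Their lengths would satisfy $|I_j|\ge\sum_{l\ne j}|I_l|$, which fails for the shortest. Hence $I_k=\mathbb R$.

*Step 4: uniqueness.* For any Legendre cost of $r$, differentiating the optimality condition gives (c) with $h_k=1/\mathcal P_k''(r_k)$. If $\tilde{\mathcal P}$ is a second such cost, then $\tilde{\mathcal P}_k''(r_k)/\mathcal P_k''(r_k)$ does not depend on $k$, by Proposition 2. Tree flows vary independently, so this ratio is a constant $c$. Then $\nabla\tilde{\mathcal P}-c\nabla\mathcal P$ is a constant vector in $\mathcal R(B^T)$. □

## IV. Feedback controllers

We can now state the main result.

**Theorem 1 (Robustness and optimal routing).** *Consider (1) on a 3-connected graph, with a controller (3) satisfying Assumption 1. The following are equivalent.*

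1. *The controller is weakly robust.*
2. *No flow response $\mathrm Dr(w)v$, with $w\in\mathcal W$ and $v\in\mathcal X$, runs around a cycle.*
3. *The routing law is optimal for a Legendre cost.*

*The cost is unique in the sense of Proposition 3.*

*Proof.* By Propositions 1 and 2 and equation (6), each of the first two statements is equivalent to (c) at all $w$. Proposition 3 then gives the third. Conversely, differentiating $\nabla\mathcal P(r(w))=B^T\zeta(w)$ gives (c). □

For static controllers, full robustness also constrains the transient behavior.

**Theorem 2 (Static feedback).** *Let the graph be 3-connected, and let $u=\Psi(x)$ be a regulator with $\Psi(\mathcal X)\subseteq\Omega$. It is robust if and only if*

$$\Psi(x)=\nabla\mathcal P^\star(B^T\zeta),\qquad\zeta=-\nabla V(x), \tag{10}$$

*for a Legendre cost $\mathcal P$ and a smooth function $V$ on $\mathcal X$ with $\nabla^2V\succ0$. In that case:*

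1. *For every constant $w\in\mathcal W$, the equilibrium $x^w$ is globally asymptotically stable in the nominal loop.*
2. *There is a holding cost $q(x,w)\ge0$, vanishing exactly at $x=x^w$, with the following property. For every continuous supply $w(t)\in\mathcal W$, initial state and horizon $t_1$, the feedback minimizes*

$$\int_0^{t_1}\bigl(\mathcal P(\lambda)+q(x,w)\bigr)\,dt+V(x(t_1))$$

*over all flow trajectories in $\Omega$, including those planned with knowledge of the future supply.*

*Proof.* Suppose the regulator is robust. The map $w\mapsto x^w$ has the smooth left inverse $x\mapsto-B\Psi(x)\in\mathcal W$, so its image is open. The image is also closed, being the fixed-point set of $x\mapsto x^{-B\Psi(x)}$. Hence $w\mapsto x^w$ is a diffeomorphism onto $\mathcal X$.

By Theorem 1, $\Psi(x)=\nabla\mathcal P^\star(-B^T\pi(x))$ for a diffeomorphism $\pi$ of $\mathcal X$. Fix $x$, and put $Z=\mathrm D\pi(x)^{-1}$ and $h_k=1/\mathcal P_k''(\Psi_k(x))$. The poles of the perturbed loop with $\operatorname{Re}s\ge0$ are the zeros of

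$$\det\bigl(sZ+L(G(s))\bigr). \tag{11}$$

By (5), the polynomial $\det(\mathrm iZ+L(g))$ has no zero in $\mathbb C_+^m$. We deduce that $Z$ is symmetric.

Partition the nodes into three connected, pairwise adjacent sets. Choose a spanning tree in each set, and take the coefficient of all variables in these three trees. Keep one line between each pair of sets, and set all other variables to zero.

Up to a nonzero factor, the result is the determinant of the bilinear form $\mathrm iZ+L(g)$ on the plane of vectors in $\mathcal X$ that are constant on each set. It has the form

$$\det\Bigl(\mathrm iZ_0+\sum_{j=1}^3h_jg_jc_jc_j^T\Bigr),$$

where the $c_j\in\mathbb R^2$ are pairwise independent. It is not identically zero, so by (H) it has no zero in $\mathbb C_+^3$.

The matrices $c_jc_j^T$ span the symmetric $2\times2$ matrices. Write

$$Z_0=\sum_jt_jc_jc_j^T+\kappa\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$

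and choose $h_jg_j=t-\mathrm it_j$ with $t>0$. The determinant becomes $t^2\det(\sum_jc_jc_j^T)-\kappa^2$. Hence $\kappa=0$. In other words, the form $\sigma(v,v')=(Qv)^T(Z-Z^T)Qv'$ vanishes on the indicators of any two of the sets.

Now fix a node $i$ and two of its neighbors. The graph without $i$ is 2-connected. By the $st$-numbering theorem [15], its nodes can be ordered from one of these neighbors to the other so that every intermediate node has an earlier and a later neighbor.

For each nonempty proper initial segment $U$, the set $\{i\}$, the set $U$ and the remaining nodes form a partition as above. Thus $\sigma(e_i,\mathbf 1_U)=0$. Also $\sigma(e_i,e_i)=\sigma(e_i,\mathbf 1)=0$. These vectors span $\mathbb R^n$ and $i$ is arbitrary, so $Z=Z^T$.

It follows that $\pi=\nabla V$. Since $-L(\mathbf 1)\nabla^2V$ is Hurwitz and $L(\mathbf 1)\succ0$, we have $\nabla^2V\succ0$. This proves (10).

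Conversely, under (10) the matrix in (11) has positive definite Hermitian part for $\operatorname{Re}s\ge0$. The regulator is therefore robust.

For the first consequence, consider $V(x)-\nabla V(x^w)^Tx$. It is strictly convex with minimizer $x^w$, hence radially unbounded. With $z=-B^T\nabla V(x)$ and $z^w=-B^T\nabla V(x^w)$, its derivative is

$$-(z-z^w)^T\bigl(\nabla\mathcal P^\star(z)-\nabla\mathcal P^\star(z^w)\bigr),$$

which is negative for $x\ne x^w$.

For the second, let $\zeta=-\nabla V(x)$ and

$$q(x,w)=\mathcal P(r(w))+\mathcal P^\star(B^T\zeta)+\zeta^Tw.$$

By Fenchel's inequality, $q\ge0$, with equality exactly at $x^w$. Along any solution of (1),

$$\mathcal P(\lambda)+q+\dot V=\mathcal P(r(w))+\bigl[\mathcal P(\lambda)+\mathcal P^\star(B^T\zeta)-\zeta^TB\lambda\bigr].$$

The bracket is nonnegative and vanishes for $\lambda=\Psi(x)$. Integration completes the proof. □

Passivity allows phase errors up to $90^\circ$. The next result treats smaller margins, measured by the usual disks.

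**Theorem 3 (Finite margins).** *Let the graph be 3-connected, let $U\subset\mathcal W$ be a closed ball, and let $K\ge1$. There are $C,\mu>0$ and a concentric ball $U'$, depending only on the network, $U$ and $K$, with the following property. Let $0<\delta<1$, and suppose a regulator satisfies, at every $w\in U$:*

- *the derivatives of $r$ up to order five are bounded by $K$;*
- *$|p(\mathbf 1_T)|\ge1/K$ for every spanning tree $T$;*
- *weak robustness holds for those $G$ with $\sup_{\operatorname{Re}s\ge0}\bigl|\frac{G_k(s)-1}{G_k(s)+1}\bigr|<1-\delta$ for all $k$.*

*Then the optimal flow of some Legendre cost is within $C\delta^\mu$ of $r$ on $U'$.*

*Proof.* The flows are bounded, so we may assume $\delta$ is small. By the argument following (5), $p$ has no zero in the polydisk $|(g_k-1)/(g_k+1)|<1-\delta$.

Consider the compact set of matrices $S$ with $BS=I$, $\|S\|\le K$ and all $|p(\mathbf 1_T)|\ge1/K$. On it, formula (15) of the appendix defines a smooth positive diagonal matrix $H(S)$. Let $\Pi$ be the orthogonal projection onto $\ker B$. Let $f(\delta)$ be the supremum of $\|\Pi H(S)^{-1}S\|$ over those $S$ whose polynomial has no zero in the polydisk.

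By compactness, Hurwitz's theorem and Proposition 2, $f(\delta)\to0$ as $\delta\to0$. The function $f$ is semialgebraic, and a semialgebraic function tending to zero at $0$ is bounded near $0$ by a positive power [16]. Thus $f(\delta)=O(\delta^{2\mu})$ for some $\mu>0$. Put $\epsilon=\delta^\mu$.

Let $\omega=H^{-1}\mathrm dr$ and $\alpha=(BB^T)^{-1}B\omega$, so that $\omega=B^T\alpha+\Pi\omega$. The last term is $O(\epsilon^2)$ in $C^0(U)$ and bounded in $C^4(U)$. By interpolation it is $O(\epsilon)$ in $C^2(U)$. In particular $\alpha$ is uniformly invertible, and (7) holds up to $O(\epsilon)$ in $C^1$.

Extend the map $(\theta_k)\mapsto\theta$ of Lemma 1 linearly to all of $\mathcal X^m$. The bivectors $(\theta_k-\theta)\wedge b_k$ vanish whenever the left sides of (7) do. They are therefore fixed linear functions of those left sides. Hence (8) holds up to $O(\epsilon)$ in $C^1$, and differentiation gives $\mathrm d\theta=O(\epsilon)$.

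Two applications of the Poincaré homotopy formula on $U$ now give $\theta=\mathrm d\chi+O(\epsilon)$, with $\chi$ bounded, and $e^{-\chi}\alpha=\mathrm d\zeta+O(\epsilon)$. Thus (9) holds up to $O(\epsilon)$.

The bound on $p(\mathbf 1_T)$ bounds $\|\nabla r_k\|$ from below. Take a short segment through the center of $U$ in the direction $\nabla r_k$, and define $\mathcal P_k'(r_k)=z_k$ along it. Then $\mathcal P_k''\ge2c$ for a uniform $c>0$. Extend $\mathcal P_k$ to a Legendre cost with $\mathcal P_k''\ge c$.

By the inverse function theorem, every point of a uniform ball $U'$ is joined to the segment by a curve of bounded length in a level set of $r_k$. Hence $\nabla\mathcal P(r)-B^T\zeta=O(\epsilon)$ on $U'$. For the optimal flow $\lambda^\ast$, strong convexity gives

$$c\|r-\lambda^\ast\|^2\le\bigl(\nabla\mathcal P(r)-B^T\zeta\bigr)^T(r-\lambda^\ast),$$

and the claim follows. □

## V. Design examples

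We first describe how to build routing laws and regulators. Let $\varphi_k:\mathbb R\to\Omega_k$ be increasing diffeomorphisms, and let $\beta:\mathcal X\to\mathbb R^m$ be smooth and bounded. Put

$$\ell(\zeta)=\varphi\bigl(B^T\zeta+\beta(\zeta)\bigr). \tag{12}$$

**Lemma 2.** *If $B\,\mathrm D\ell$ is everywhere invertible, then $-B\ell$ is a diffeomorphism from $\mathcal X$ onto $\mathcal W$.*

*Proof.* Let $\|\zeta\|\to\infty$. Along a subsequence, the prices on some proper nonempty node set exceed all other prices by an amount tending to infinity. The inflow to that set then tends to its supremum over $\Omega$. Hence $-B\ell$ leaves every compact subset of $\mathcal W$. It is thus a proper local diffeomorphism into a convex open set, and so a diffeomorphism onto it. □

In this case $r=\ell\circ(-B\ell)^{-1}$ is a smooth map from $\mathcal W$ to $\Omega$ with $Br(w)=-w$. Every map with these properties is the routing law of a regulator that also balances the levels. To see this, put $\hat w(v)=-B\varphi(-B^Tv)$ and use

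$$\dot\eta=x,\qquad u=r\bigl(\hat w(x+\eta)\bigr),\qquad\eta\in\mathcal X. \tag{13}$$

Then $\dot x=w-\hat w(x+\eta)$. By Lemma 2 with $\beta=0$, the equilibrium is $x=0$, $\eta=\hat w^{-1}(w)$. Its modes have characteristic polynomials $s^2+\nu s+\nu$, where $\nu>0$ is an eigenvalue of the weighted Laplacian $\mathrm D\hat w$.

**Remark.** If $r$ is optimal and $\varphi=\nabla\mathcal P^\star$, then (13) reads $u=\nabla\mathcal P^\star(-B^T(x+\eta))$. On a 3-connected network, the routing law of any weakly robust regulator is therefore reproduced by distributed pricing, with one integrator per inventory.

**Theorem 4 (Other networks).** *Suppose the graph is neither a tree nor 3-connected. Then there is a weakly robust regulator whose routing law is not optimal for any separable, differentiable, strictly convex cost.*

*Proof.* We choose $\beta$ in (12) so that $B\,\mathrm D\ell$ is invertible and $p$ has the form (6). The regulator (13) is then weakly robust by Proposition 1. Write $z=B^T\zeta$. Optimality would require

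$$\sum_k\gamma_k\mathcal P_k'(\ell_k(\zeta))=0\quad\text{for every cycle and every }\zeta. \tag{14}$$

*The triangle.* This is the example network of [1]. Orient it cyclically, and let $\beta_3=-\frac12\sin z_1\sin z_2$ and $\beta_1=\beta_2=0$. The arguments of $\varphi$ are $z_1$, $z_2$ and $-\Phi(z_1,z_2)$, where

$$\Phi(a,b)=a+b+\tfrac12\sin a\sin b.$$

Both partial derivatives of $\Phi$ are positive. So $\mathcal R(\mathrm D\ell)$ is the kernel of a positive covector, which gives (c).

Since $\Phi(a,0)=a$ and $\Phi(0,b)=b$, equation (14) would give a strictly increasing $F$ with $F(\Phi(a,b))=F(a)+F(b)$. Then $\Phi$ would be associative. However,

$$\Phi(\pi,\Phi(a,b))-\Phi(\Phi(\pi,a),b)=\sin a\sin b.$$

*A 2-connected graph with a separating pair $\{a,b\}$.* Let $\mathcal C$ be one component left after deleting the pair, and put $t=\zeta_a-\zeta_b$. On the lines touching $\mathcal C$, replace $\zeta_a$ by $\zeta_a+\frac12\sin t$. These lines see the price difference $\psi(t)=t+\frac12\sin t$ between $a$ and $b$.

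Divide a variation of the modified prices by $\psi'(t)>0$. After adding a constant, it agrees with the unmodified variation at $a$ and $b$. The two therefore combine into one variation of node prices, which is constant only if the original variation is. This gives (c), with the weights of the lines touching $\mathcal C$ multiplied by $\psi'(t)$.

Take a path from $a$ to $b$ through another component, and one through $\mathcal C$. Each has at least two lines. The oriented arguments $s_i$ and $t_j$ of $\varphi$ along them are arbitrary, subject to $\sum t_j=\psi(\sum s_i)$. Equation (14) would give

$$\sum_iF_i(s_i)=\sum_j\tilde F_j(t_j)$$

with continuous, strictly increasing functions. Each side depends only on the sum of its arguments. By Cauchy's functional equation, each is then a nonconstant affine function of that sum. So $\psi$ would be affine, which is false.

*A graph with a cut node and a cycle.* Choose a line $k$ on a cycle and a line $l$ in another block. Let $\beta_k=\sin z_l$, with all other entries zero. With $H=\mathrm D\varphi$,

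$$B\operatorname{diag}(g)\mathrm D\ell=L(g)+g_kh_k\cos(z_l)\,b_kb_l^T.$$

For positive $g$ we have $b_l^TL(g)^{-1}b_k=0$, because a current injected across $k$ stays in its block. The determinant therefore equals $\det L(g)$ for positive $g$, and hence for all $g$. This gives (6).

One can vary $z_l$ while fixing $z$ on the block of $k$. On the cycle only $\ell_k$ then changes, which contradicts (14). □

On a tree the routing law is unique, and every regulator is weakly robust and optimal. Hence weak robustness and optimality are equivalent exactly on trees and 3-connected graphs.

## VI. Conclusions

On 3-connected networks, smooth level feedback that tolerates slow passive line dynamics must route constant supplies optimally for one separable convex cost. For static feedback within the capacities, robustness at all speeds forces the full pricing structure. Local stability tests then imply global stability and optimality for a suitable holding cost.

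The results do not cover nonsmooth controllers, or controllers that measure the supply or the realized flows. The constants in Theorem 3 are not explicit. Finding the sharp relation between stability margin and suboptimality is a natural next problem.

## Appendix: Proof of Proposition 2

Condition (c) implies (a) by (6). It implies (b) because $\sum_k\gamma_kv_k/h_k=0$ for $v\in\mathcal R(HB^T)$. Now assume (a) or (b).

*Coordinates.* No nonzero $v\in\mathcal R(S)$ vanishes on a spanning tree $T$. Under (a), such a vector would give $p(\mathbf 1_T)=0$. Under (b), it would run around a fundamental cycle. Fixing $T$, we can thus write

$$\mathcal R(S)=\{v:v_{T^c}=Av_T\},\qquad\mathcal R(B^T)=\{z:z_{T^c}=Nz_T\}.$$

We use three standard facts [17]:

- every minor of $N$ is $0$ or $\pm1$;
- $\det N_{IJ}\ne0$ exactly when $(T\setminus J)\cup I$ is a spanning tree;
- the bipartite graph of nonzero entries of $N$ is connected, since the network is 2-connected.

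It suffices to show that positive row and column scalings turn $A$ into $N$.

*Consequences of (a).* Put $y_f=1/g_f$ for $f\in T$ and $y_e=g_e$ otherwise. Up to a nonzero constant and the factor $\prod_{f\in T}g_f$, the polynomial $p(g)$ equals

$$\tilde p(y)=\det\bigl(I+Y_TN^TY_{T^c}A\bigr)=\sum_{|I|=|J|}\det N_{IJ}\det A_{IJ}\prod_{k\in I\cup J}y_k,$$

where $Y=\operatorname{diag}(y)$. So $\tilde p$ has no zero in $\mathbb C_+^m$.

If $N_{ef}\ne0$, then $T+e-f$ is a tree and thus $A_{ef}\ne0$. By (H), $1+N_{ef}A_{ef}y_ey_f$ has no zero in $\mathbb C_+^2$. Hence $N_{ef}A_{ef}>0$.

*Consequences of (b).* Apply (b) to the vector with $v_T=e_f$ and to the fundamental cycle of $e$. This again gives $N_{ef}A_{ef}>0$ whenever $N_{ef}\ne0$.

Moreover, the coordinates on any cycle are linearly dependent on $\mathcal R(S)$, since otherwise some vector would run around it. Therefore $\det N_{IJ}=0$ implies $\det A_{IJ}=0$.

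*Reduction to a $2\times2$ matrix.* All these consequences are preserved by positive scalings of $A$. Scale $A$ to agree with $N$ on a spanning tree of the bipartite graph. The pairs with $A_{ef}=N_{ef}\ne0$ then form a connected spanning graph $\Gamma$.

Suppose $A\ne N$. Among the pairs with $A_{ef}\ne N_{ef}$, choose one at minimal distance in $\Gamma$. Take a shortest path $e=k_1,k_2,\dots,k_{2l}=f$, where $l\ge2$. Every other row and column pair on this path is closer, so $A$ and $N$ agree there. Those entries are zero unless the pair is consecutive, since a shortest path has no chords.

The block on $k_3,\dots,k_{2l-2}$ is common to both matrices. It is triangular with determinant $\pm1$, or empty if $l=2$. Take its Schur complement in the two submatrices on the path. After common sign changes of rows and columns, we obtain

$$N'=\begin{pmatrix}1&\nu\\1&1\end{pmatrix},\qquad A'=\begin{pmatrix}1&a\\1&1\end{pmatrix},\qquad a\ne\nu.$$

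The minors of $N'$ and $A'$ are, up to common signs, corresponding minors of $N$ and $A$. In particular $\nu\in\{0,1\}$.

Under (b), the vanishing minor of $N'$ forces $a=\nu$, a contradiction.

Under (a), take the coefficient in $\tilde p$ of the variables of the block, and set the variables off the path to zero. Number the remaining variables along the path. By (H),

$$p'=1+y_1y_2+y_2y_3+y_3y_4+a\nu\,y_1y_4+(1-a)(1-\nu)\,y_1y_2y_3y_4$$

has no zero in $\mathbb C_+^4$. The two cases are

$$\begin{aligned}
\nu=1:&\quad p'=1+y_3(y_2+y_4)+y_1(y_2+ay_4),\\
\nu=0:&\quad \frac{p'}{y_2y_3}=1+y_3^{-1}(y_2^{-1}+y_1)+y_4\bigl(y_2^{-1}+(1-a)y_1\bigr).
\end{aligned}$$

Both have the form $1+s(\xi+\xi')+t(\xi+c\,\xi')$, with real $c\ne1$ and with $s,t,\xi,\xi'$ free in $\mathbb C_+$.

Choose $\xi,\xi'$ linearly independent over $\mathbb R$. The half-planes $(\xi+\xi')\mathbb C_+$ and $(\xi+c\,\xi')\mathbb C_+$ then have different boundary lines, so their sum is all of $\mathbb C$. Hence $p'$ has a zero, again a contradiction.

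Thus $\mathcal R(S)=\mathcal R(HB^T)$ for a positive diagonal $H$, and $BS=I$ gives (c). Finally, in terms of the unscaled matrix $A$, the weights are determined by

$$h_1=1,\qquad h_e/h_f=|A_{ef}|\ \text{ along a fixed spanning tree of the bipartite graph of }N. \tag{15}$$

This proves uniqueness and smooth dependence. □
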